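\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Pr}{\mathrm{P}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cond}[prop]{Condition}
\numberwithin{equation}{section}

\title{A short derivation of the null distribution of change-point statistics based on probability weighted moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kojadinovic and Naveau proposed tests for a change in the distribution of independent block maxima based on probability weighted moments, and derived their limiting null distributions from the theory of weighted sequential empirical processes. We give a short proof of their theorem that does without this theory. The error made in linearizing the estimators is bounded by means of one explicit nonnegative supermartingale, and Donsker's theorem for a random walk then gives the limit. Both versions of the statistics are covered at once, and a finite variance suffices. With a change of exponent, the argument also proves, under a finite mean, the limit that these authors conjectured for generalized probability weighted moments.
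\end{abstract}

\section{Introduction}

The method of {\em probability weighted moments} (PWM) of \cite{HosWalWoo85} is a standard way of fitting the generalized extreme value (GEV) distribution to independent block maxima $X_1,\dots,X_n$. Such a fit presupposes that the maxima share one cumulative distribution function (c.d.f.)~$F$. To test this hypothesis, \cite{KojNav17} compare, for every $k$, the estimates of a GEV parameter obtained from the first $k$ and from the last $n-k$ observations. Their main theorem (Proposition~2.3 therein) says that two versions of the resulting {\em cumulative sum} (CUSUM) statistic are asymptotically equivalent under the null and converge to a multiple of the supremum of the absolute value of a Brownian bridge, whether or not $F$ is GEV.

Their proof starts from a Donsker class of weighted indicators due to \cite{GenSeg09}. It passes to a three-parameter sequential empirical process through Theorem~2.12.1 of \cite{vanWel96}, and reaches the statistics after several asymptotic equicontinuity arguments. We know of no other written proof. The nearest alternative is to view the unbiased PWM estimators as $U$-statistics \citep[see, e.g.,][]{BucSta23}, since CUSUM statistics built from one $U$-statistic of order two are well understood \citep{BucKoj16,DehVogWen26}. That route would require Hoeffding decompositions up to order three, maximal inequalities for their degenerate parts \citep{MilSen72} and a separate comparison of the two versions. It would still leave the nonlinear map from moments to parameters to be dealt with, and it is tied to polynomial weights.

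The proof given here has two steps. First, a PWM estimator computed from $k$ observations differs from an average of i.i.d.\ variables essentially by at most a multiple of $\int (F_k-F)^2\,\dd x$, where $F_k$ is the empirical c.d.f. After multiplication by $k^2$, this integral has constant drift, so one supermartingale bounds it almost surely. Second, an almost sure expansion controls all values of $k$ together, which makes equicontinuity arguments unnecessary. Only three limit theorems are used:
\begin{itemize}
\item the strong law of large numbers;
\item the almost sure convergence of a nonnegative supermartingale to a finite limit;
\item Donsker's theorem: if $W_k$ is the $k$th partial sum of centered i.i.d.\ real variables with variance $\tau^2<\infty$, the polygonal line through the points $(k/n,W_k/\sqrt n)$, $0\le k\le n$, converges weakly in $C[0,1]$ to $\tau\U$, where $\U$ is a standard Brownian motion.
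\end{itemize}

The ingredients have precedents. The expansion in the first step is the classical one for linear combinations of order statistics \citep[see][Chapter~8]{Boo79,Ser80}, and its quadratic remainder for Lipschitz weights is familiar from work on Berry--Esseen bounds \citep[see][Section~3.3, and the references therein]{CheSha07}. Invariance principles and almost sure representations for such statistics are also known \citep{Sen78,GovMas83}. We do not use them, and we claim no novelty for the statement of Proposition~\ref{prop:lin}. The supermartingale is built by the device of \cite{RobSie71}. Reducing a change-point statistic to a bound on linearization errors is standard \citep[see, e.g.,][where such a bound is an assumption]{DetGos20}. From \cite{KojNav17} we keep the use of expected maxima in Appendix~\ref{app:domain}, the reversal of the sample, and the remark that only finitely many initial subsamples give infeasible estimates. Our contribution is to combine these ideas into a short, self-contained proof.

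Section~\ref{sec:PWM} defines the statistics and states the theorem. Section~\ref{sec:GPWM} states, as a by-product, the corresponding result for generalized PWM. The proofs are in the appendices: Appendix~\ref{app:domain} checks that the statistics are well defined, Appendices~\ref{app:lin} and~\ref{app:main} contain the two steps above, and Appendix~\ref{app:GPWM} concerns only the by-product.

\section{The PWM statistics}
\label{sec:PWM}

Throughout, $X_1,X_2,\dots$ are i.i.d.\ with a continuous c.d.f.\ $F$ and $\Ex(|X_1|)<\infty$. Ties have probability zero and are ignored. The quantile function of a c.d.f.\ $G$ is denoted by $G^{-1}$.

\subsection{From moments to GEV parameters}

Let $\nu_i(u)=u^{i-1}$ and $\beta_i=\Ex[X_1\nu_i\{F(X_1)\}]=\int_0^1F^{-1}(u)\nu_i(u)\,\dd u$ for $i\in\{1,2,3\}$, and write $\bm\beta=(\beta_1,\beta_2,\beta_3)$. With $X_{(1)}<\dots<X_{(k)}$ the order statistics of $X_1,\dots,X_k$, the two estimators $\hat{\bm\beta}_{1:k}$ and $\hat{\bm b}_{1:k}$ of $\bm\beta$ have components
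\begin{equation}
\label{eq:est}
\hat\beta_{i,1:k}=\frac1k\sum_{j=1}^k\nu_i\Big(\frac{j+\gamma}{k}\Big)X_{(j)}
\qquad\text{and}\qquad
\hat b_{i,1:k}=\frac1k\sum_{j=1}^k\Big(\prod_{m=1}^{i-1}\frac{j-m}{k-m}\Big)X_{(j)},
\end{equation}
where $\gamma$ is any fixed real number. The second formula is used for $k\ge3$, and we set $\hat{\bm b}_{1:k}=\bm0$ for $k<3$. The subscript $k+1:n$ indicates that a quantity is computed in the same way from $X_{k+1},\dots,X_n$.

A vector $\bm x$ of moments is converted into GEV parameters by solving
\begin{equation}
\label{eq:sys}
x_1=\mu+\sigma\frac{\Gamma(1-\xi)-1}{\xi},\qquad
2x_2-x_1=\sigma\Gamma(1-\xi)\frac{2^\xi-1}{\xi},\qquad
\frac{3x_3-x_1}{2x_2-x_1}=\frac{3^\xi-1}{2^\xi-1},
\end{equation}
where the ratios are extended by continuity at $\xi=0$. The relevant domain is the open convex set
$$
\DD_\xi=\{\bm x\in\R^3: 2x_2-x_1>0,\ 3x_3-2x_2>0,\ -x_1+4x_2-3x_3>0\}.
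$$
The next facts are known \citep{HosWalWoo85,KojNav17}. They are checked in Appendix~\ref{app:domain} for completeness.

\begin{prop}
\label{prop:domain}
For $\bm x\in\DD_\xi$, system~\eqref{eq:sys} has a unique solution $(\mu,\sigma,\xi)=(g_\mu(\bm x),g_\sigma(\bm x),g_\xi(\bm x))$ with $\sigma>0$ and $\xi<1$, and it is a smooth function of $\bm x$. Moreover, $\bm\beta\in\DD_\xi$ and, almost surely, $\hat{\bm b}_{1:k}\in\DD_\xi$ for all $k\ge3$.
\end{prop}

\subsection{Test statistics}

For $g\in\{g_\mu,g_\sigma,g_\xi\}$, the statistics of \cite{KojNav17} are
\begin{align}
\label{eq:S}
S_{g,n}&=\max_{1\le k\le n-1}\frac{k(n-k)}{n^{3/2}}\,\1(\hat{\bm\beta}_{1:k}\in\DD_\xi,\ \hat{\bm\beta}_{k+1:n}\in\DD_\xi)\,\big|g(\hat{\bm\beta}_{1:k})-g(\hat{\bm\beta}_{k+1:n})\big|,\\
\nonumber
T_{g,n}&=\max_{3\le k\le n-3}\frac{k(n-k)}{n^{3/2}}\,\big|g(\hat{\bm b}_{1:k})-g(\hat{\bm b}_{k+1:n})\big|.
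\end{align}
Since $\bm0\notin\DD_\xi$, Proposition~\ref{prop:domain} shows that $T_{g,n}$ is, almost surely, the statistic~\eqref{eq:S} with $\hat{\bm b}$ in place of $\hat{\bm\beta}$. One argument will therefore serve for both.

\subsection{The common limit of $S_{g,n}$ and $T_{g,n}$ under the null}

\begin{cond}
\label{cond:PWM}
The observations are i.i.d., their c.d.f.\ $F$ is continuous and $\Ex(X_1^2)<\infty$.
\end{cond}

\cite{KojNav17} assume in addition that $x[F(x)\{1-F(x)\}]^\alpha$ is bounded for some $\alpha\in[0,1/2)$. This forces $X_1$ to have a finite moment of some order greater than two, and is not needed here. The theorem is proved in Appendix~\ref{app:main} in the following form.

\begin{prop}[Null limit of $S_{g,n}$ and $T_{g,n}$]
\label{prop:main}
Assume Condition~\ref{cond:PWM} and let $g\in\{g_\mu,g_\sigma,g_\xi\}$. Then $S_{g,n}-T_{g,n}=o_\Pr(1)$, and both statistics converge in distribution to $\sigma_g\sup_{s\in[0,1]}|\U(s)-s\U(1)|$, where
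\begin{equation}
\label{eq:sigma}
\sigma_g^2=\sum_{i,j=1}^3\partial_ig(\bm\beta)\,\partial_jg(\bm\beta)\,\Cov(Y_{\nu_i},Y_{\nu_j})
\end{equation}
and
\begin{equation}
\label{eq:Y}
Y_\nu=X_1\nu\{F(X_1)\}+\int_\R x\,\nu'\{F(x)\}\1(X_1\le x)\,\dd F(x).
\end{equation}
\end{prop}

The proof for $S_{g,n}$ applies unchanged to any finite family of continuously differentiable weights on $[0,1]$ (with $\gamma=0$) and any continuously differentiable $g$ on an open set containing~$\bm\beta$. It thus also gives the general version of the theorem, Proposition~D.1 of \cite{KojNav17}. Their intermediate results on two-sided sequential processes are neither used nor reproved.

\section{The GPWM statistics}
\label{sec:GPWM}

The generalized PWM (GPWM) of \cite{DieGuiNavRib08} correspond to the weights
\begin{equation}
\label{eq:gweights}
\nu_1(u)=-u\log u,\qquad \nu_2(u)=u(\log u)^2,\qquad \nu_3(u)=-u^2\log u,
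\end{equation}
with $\nu_i(0)=0$. In this section, $\bm\beta$ and $\hat{\bm\beta}_{1:k}$ are formed with these weights and with $\gamma\in[-1,0]$, a range containing the two values $-0.35$ and $0$ used by \cite{KojNav17}. System~\eqref{eq:sys} is replaced by
\begin{equation}
\label{eq:gsys}
4x_1=\mu+\sigma\frac{2^\xi\Gamma(2-\xi)-1}{\xi},\qquad
x_1-x_2=\frac{\sigma\Gamma(2-\xi)}{2^{3-\xi}},\qquad
\frac{9x_3-4x_1}{8(x_1-x_2)}=\frac{(3/2)^\xi-1}{\xi}.
\end{equation}
Let $\DD_h$ be the set of those $\bm x$ for which~\eqref{eq:gsys} has a solution with $\sigma>0$ and $\xi<2$, and denote this solution by $(h_\mu(\bm x),h_\sigma(\bm x),h_\xi(\bm x))$. For $h\in\{h_\mu,h_\sigma,h_\xi\}$, define $S_{h,n}$ by~\eqref{eq:S} with $h$ and $\DD_h$ in place of $g$ and $\DD_\xi$. The limit below was conjectured in \citet[Section~3]{KojNav17}. Its proof is in Appendix~\ref{app:GPWM}.

\begin{prop}[Null limit of $S_{h,n}$]
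\label{prop:GPWM}
Assume that the observations are i.i.d.\ with a continuous c.d.f.\ and $\Ex(|X_1|)<\infty$, and let $h\in\{h_\mu,h_\sigma,h_\xi\}$. Then $S_{h,n}$ converges in distribution to $\sigma_h\sup_{s\in[0,1]}|\U(s)-s\U(1)|$, where $\sigma_h^2<\infty$ is given by~\eqref{eq:sigma} and~\eqref{eq:Y} with $g=h$ and the weights~\eqref{eq:gweights}.
\end{prop}

\appendix

\section{Proof of Proposition~\ref{prop:domain}}
\label{app:domain}

\begin{proof}
Subtracting one from both sides turns the last equation of~\eqref{eq:sys} into
$$
\frac{3x_3-2x_2}{2x_2-x_1}=\int_1^{3/2}t^{\xi-1}\,\dd t\Big/\int_{1/2}^1t^{\xi-1}\,\dd t .
$$
On $\DD_\xi$ the left side lies in $(0,1)$. On the right, the numerator has a positive derivative in $\xi$ and the denominator a negative one, and the ratio tends to $0$ as $\xi\to-\infty$ and equals $1$ at $\xi=1$. It is therefore a diffeomorphism from $(-\infty,1)$ onto $(0,1)$. So $\xi$ is unique and smooth in $\bm x$, and the other two equations give $\sigma>0$ and $\mu$ as smooth functions of $(\bm x,\xi)$.

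For a sample of three values $y_1<y_2<y_3$, the three linear forms defining $\DD_\xi$ take at $\hat{\bm b}_{1:3}$ the values $(y_3-y_1)/3$, $(y_3-y_2)/3$ and $(y_2-y_1)/3$, which are positive. Now $i\,\hat b_{i,1:k}$ is the average of the maxima of all subsamples of size $i$, and $i\beta_i=\Ex\{\max(X_1,\dots,X_i)\}$. Hence $\hat{\bm b}_{1:k}$ is the average of the same estimator over all subsamples of size three, and $\bm\beta=\Ex(\hat{\bm b}_{1:3})$. The three forms are thus positive at both points.
\end{proof}

\section{Almost sure linearization of PWM estimators}
\label{app:lin}

For a continuous function $\nu$ on $[0,1]$, let
$$
\beta_\nu=\int_0^1F^{-1}(u)\nu(u)\,\dd u
\qquad\text{and}\qquad
\psi_\nu(y)=\int_\R\nu\{F(x)\}\{F(x)-\1(y\le x)\}\,\dd x,\quad y\in\R.
$$
Since $\int_\R|F(x)-\1(y\le x)|\,\dd x=\Ex(|X_1-y|)$, we have $|\psi_\nu(y)|\le\{|y|+\Ex(|X_1|)\}\sup|\nu|$. Thus $\psi_\nu(X_1)$ is centered, by Fubini's theorem, and is square integrable if $X_1$ is.

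\begin{prop}
\label{prop:lin}
Let $\nu$ be Lipschitz on $[0,1]$ and let $\hat\theta_k=k^{-1}\sum_{j=1}^kw_{j,k}X_{(j)}$, where the constants $w_{j,k}$ satisfy $\max_{j\le k}|w_{j,k}-\nu(j/k)|=O(1/k)$. Then, almost surely,
$$
k(\hat\theta_k-\beta_\nu)=\sum_{j=1}^k\psi_\nu(X_j)+O(k^{1/4}).
$$
\end{prop}

\begin{proof}
Let $F_k$ be the empirical c.d.f.\ of $X_1,\dots,X_k$ and let $\tilde\theta_k=\int_0^1F_k^{-1}(u)\nu(u)\,\dd u$. This statistic has the same form as $\hat\theta_k$, with weights $k\int_{(j-1)/k}^{j/k}\nu(u)\,\dd u=w_{j,k}+O(1/k)$. By the strong law, almost surely,
\begin{equation}
\label{eq:weights}
k|\hat\theta_k-\tilde\theta_k|\le O(1/k)\sum_{j=1}^k|X_j|=O(1).
\end{equation}
Next, $F_k^{-1}(u)-F^{-1}(u)=\int_\R[\1\{u\le F(x)\}-\1\{u\le F_k(x)\}]\,\dd x$, where the integrand does not change sign. Both quantile functions being integrable, Fubini's theorem gives
\begin{equation}
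\label{eq:fubini}
k(\tilde\theta_k-\beta_\nu)=k\int_\R\int_{F_k(x)}^{F(x)}\nu(u)\,\dd u\,\dd x .
\end{equation}
If $\nu(u)$ is replaced by $\nu\{F(x)\}$, the right side becomes $\sum_{j=1}^k\psi_\nu(X_j)$. With $L$ a Lipschitz constant of $\nu$, the error so made is at most $LQ_k/k$, where
$$
Q_k=\int_\R N_k(x)^2\,\dd x,\qquad N_k(x)=k\{F_k(x)-F(x)\}=\sum_{j=1}^k\{\1(X_j\le x)-F(x)\}.
$$
For each $x$, $N_k(x)$ is a centered random walk with step variance $F(x)\{1-F(x)\}$. Integrating over $x$, we obtain
\begin{equation}
\label{eq:drift}
\Ex(Q_{k+1}\mid X_1,\dots,X_k)=Q_k+c,\qquad c=\int_\R F(x)\{1-F(x)\}\,\dd x\le\Ex(|X_1|).
\end{equation}
Consequently,
\begin{equation}
\label{eq:super}
M_k=k^{-5/4}Q_k+c\sum_{j>k}j^{-5/4}
\end{equation}
is a nonnegative supermartingale: the conditional expectation of $M_{k+1}$ equals $(k+1)^{-5/4}Q_k+c\sum_{j>k}j^{-5/4}\le M_k$. It is therefore almost surely bounded, so that $Q_k/k=O(k^{1/4})$.
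\end{proof}

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

The second step uses only the symmetry of the estimators and their linearization.

\begin{prop}
\label{prop:cusum}
For each $k$, let $\hat{\bm\theta}_{1:k}\in\R^p$ be a symmetric measurable function of $X_1,\dots,X_k$. Assume that, almost surely,
\begin{equation}
\label{eq:aslin}
k(\hat{\bm\theta}_{1:k}-\bm\theta)=\sum_{j=1}^k\bm\psi(X_j)+o(\sqrt k),
\end{equation}
where $\bm\psi(X_1)$ is centered and square integrable. Let $g$ be a differentiable real function on an open set $\DD$ containing $\bm\theta$, and let $S_n$ be the statistic~\eqref{eq:S} with $\hat{\bm\theta}$ and $\DD$ in place of $\hat{\bm\beta}$ and~$\DD_\xi$. Put $W_k=\sum_{j=1}^k\nabla g(\bm\theta)^\top\bm\psi(X_j)$ and $C_{n,k}=W_k-(k/n)W_n$. Then
$$
S_n=n^{-1/2}\max_{1\le k<n}|C_{n,k}|+o_\Pr(1).
$$
\end{prop}

\begin{proof}
Extend $g$ by zero outside $\DD$, and let
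$$
R_{1:k}=k\{g(\hat{\bm\theta}_{1:k})-g(\bm\theta)\}-W_k,\qquad
V_k=\sqrt k+\max_{l\le k}\Big\|\sum_{j=1}^l\bm\psi(X_j)\Big\|.
$$
By Donsker's theorem applied to each coordinate, $V_n=O_\Pr(\sqrt n)$.

The statements of this paragraph hold almost surely. By~\eqref{eq:aslin} and the strong law, $\hat{\bm\theta}_{1:k}\to\bm\theta$ and $k\|\hat{\bm\theta}_{1:k}-\bm\theta\|=O(V_k)$. Differentiability at $\bm\theta$ and~\eqref{eq:aslin} then give $R_{1:k}=o(V_k)$. As $V_k$ increases to infinity, it follows that $\max_{k<n}|R_{1:k}|=o(V_n)$. Furthermore, $\hat{\bm\theta}_{1:k}\notin\DD$ for only finitely many $k$, and for each of these $C_{n,k}$ stays bounded as $n\to\infty$, because $W_n/n\to0$.

We conclude that
$$
A_n=\max_{1\le k<n}\big\{|R_{1:k}|+|C_{n,k}|\,\1(\hat{\bm\theta}_{1:k}\notin\DD)\big\}=o_\Pr(\sqrt n).
$$
Reversing the order of $X_1,\dots,X_n$ preserves their joint law and changes $C_{n,k}$ into $-C_{n,n-k}$. It changes $A_n$ into
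$$
B_n=\max_{1\le k<n}\big\{|R_{k+1:n}|+|C_{n,k}|\,\1(\hat{\bm\theta}_{k+1:n}\notin\DD)\big\},
$$
which is therefore $o_\Pr(\sqrt n)$ as well. Finally, by the definition of the remainders,
$$
\frac{k(n-k)}{n}\{g(\hat{\bm\theta}_{1:k})-g(\hat{\bm\theta}_{k+1:n})\}=C_{n,k}+\frac{n-k}{n}R_{1:k}-\frac knR_{k+1:n}.
$$
The $k$th term of the maximum defining $\sqrt n\,S_n$ thus differs from $|C_{n,k}|$ by at most $A_n+B_n$. This follows from the last display when the indicator in that term is one, and from $|C_{n,k}|\le A_n+B_n$ when it is zero.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:main}]
Both sets of weights in~\eqref{eq:est} equal $\nu_i(j/k)+O(1/k)$ uniformly in $j\le k$. By Proposition~\ref{prop:lin}, $\hat{\bm\beta}_{1:k}$ and $\hat{\bm b}_{1:k}$ satisfy~\eqref{eq:aslin} with the same $\bm\theta=\bm\beta$ and the same $\bm\psi=(\psi_{\nu_1},\psi_{\nu_2},\psi_{\nu_3})$. By Propositions~\ref{prop:domain} and~\ref{prop:cusum}, $S_{g,n}$ and $T_{g,n}$ are then within $o_\Pr(1)$ of the same variable $n^{-1/2}\max_{k<n}|C_{n,k}|$. By Donsker's theorem, this variable converges in distribution to $\tau\sup_{s\in[0,1]}|\U(s)-s\U(1)|$, where $\tau^2=\Var\{\nabla g(\bm\beta)^\top\bm\psi(X_1)\}$.

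To identify $\tau$, write $Y_\nu=f_\nu(X_1)$ with $f_\nu(y)=y\,\nu\{F(y)\}+\int_y^\infty x\,\dd\nu\{F(x)\}$. As $F$ is continuous, integration by parts gives, for $y<z$,
\begin{equation}
\label{eq:parts}
f_\nu(z)-f_\nu(y)=\int_y^z\nu\{F(x)\}\,\dd x=\psi_\nu(z)-\psi_\nu(y).
\end{equation}
Hence $Y_\nu-\psi_\nu(X_1)$ is constant, and $\tau^2=\sigma_g^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:GPWM}}
\label{app:GPWM}

\begin{proof}
We verify the assumptions of Proposition~\ref{prop:cusum}. Let $\nu$ be one of the weights~\eqref{eq:gweights}. Since $|\nu'|^5$ is integrable on $(0,1)$, H\"older's inequality gives $|\nu(u)-\nu(v)|\le L|u-v|^{4/5}$ for some~$L$.

\medskip\noindent
{\em Linearization.} We follow the proof of Proposition~\ref{prop:lin}. The bound in~\eqref{eq:weights} becomes $Lk^{-4/5}\sum_{j=1}^k|X_j|=O(k^{1/5})$. The error made by the replacement in~\eqref{eq:fubini} is at most $Lk^{-4/5}Q_k$, where now $Q_k=\int_\R|N_k(x)|^{9/5}\,\dd x$. The drift is bounded in the spirit of \cite{BahEss65}. The derivative of $q(s)=|s|^{9/5}$ is H\"older continuous of order $4/5$ on $\R$, so there is a constant $K$ such that
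$$
q(s+t)\le q(s)+q'(s)t+K|t|,\qquad s\in\R,\ |t|\le1.
$$
Take $s=N_k(x)$ and $t=\1(X_{k+1}\le x)-F(x)$, which is centered with $\Ex(|t|)=2F(x)\{1-F(x)\}$. Taking conditional expectations and then integrating over $x$ gives $\Ex(Q_{k+1}\mid X_1,\dots,X_k)\le Q_k+2Kc$, with $c$ as in~\eqref{eq:drift}. Hence~\eqref{eq:super} with $2Kc$ in place of $c$ is again a nonnegative supermartingale, and almost surely $k^{-4/5}Q_k=O(k^{9/20})=o(\sqrt k)$. This proves~\eqref{eq:aslin}.

\medskip\noindent
{\em Variance.} As $\nu(0)=\nu(1)=0$, we have $|\nu(u)|\le L\min(u,1-u)^{4/5}\le L\{2u(1-u)\}^{1/2}$. By Minkowski's integral inequality,
$$
[\Ex\{\psi_\nu(X_1)^2\}]^{1/2}\le\int_\R|\nu\{F(x)\}|\,[F(x)\{1-F(x)\}]^{1/2}\,\dd x\le\sqrt2\,Lc<\infty.
$$
If $F(y)>0$, then $\nu$ is continuously differentiable on $[F(y),1]$, so $f_\nu(y)$ is well defined and~\eqref{eq:parts} holds. Thus $Y_\nu-\psi_\nu(X_1)$ is almost surely constant.

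\medskip\noindent
{\em Domain.} The right side of the last equation of~\eqref{eq:gsys} equals $\int_1^{3/2}t^{\xi-1}\,\dd t$, which is a diffeomorphism from $(-\infty,2)$ onto $(0,5/8)$. By the second equation, $\sigma>0$ if and only if $x_1>x_2$. Hence $\DD_h=\{\bm x:0<9x_3-4x_1<5(x_1-x_2)\}$. This set is open, and on it the solution is unique and smooth.

It remains to show that $\bm\beta\in\DD_h$. Let $I(a)=\int_\R F(x)^a\{\log F(x)\}^2\,\dd x$ for $a\in[2,3]$. If $\varphi$ is continuously differentiable on $[0,1]$ and vanishes at both ends, the computation leading to~\eqref{eq:fubini}, with the c.d.f.\ of the point mass at zero in place of $F_k$, gives
$$
\int_\R\varphi\{F(x)\}\,\dd x=-\int_0^1F^{-1}(u)\varphi'(u)\,\dd u.
$$
Apply this to $u^2(\log u)^2$, whose derivative is $2\nu_2-2\nu_1$, and to
$$
\int_2^3a\,u^a(\log u)^2\,\dd a=u^2(1-2\log u)-u^3(1-3\log u),
$$
whose derivative is $4\nu_1-9\nu_3$. We get $I(2)=2(\beta_1-\beta_2)$ and $\int_2^3aI(a)\,\dd a=9\beta_3-4\beta_1$. Since $F$ is continuous, $I$ is positive and strictly decreasing. Therefore $0<9\beta_3-4\beta_1<\frac52I(2)=5(\beta_1-\beta_2)$.

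\medskip
Proposition~\ref{prop:cusum} and Donsker's theorem now yield the stated limit.
\end{proof}

\end{document}
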